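\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{\bf{Remark}}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Polynomials of a long-memory Gaussian process may stay short-range dependent under every polynomial transformation of low degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial $P$ of a long-range dependent Gaussian process can be short-range dependent. Bai and Taqqu proved that it is then not strong mixing if a second polynomial $Q$ brings the long-range dependence back. In their examples $Q$ has degree two or three. How high may this degree have to be? Let $P$ be non-constant of degree at most $n$, and let $H$ be the Hurst index, with $1/(2-2H)$ not an integer. If $1/2<H<3/4$ and $P$ is odd, the degree needed in the worst case is of exact order $n$. If $3/4<H<1$ and $\nu=(1-H)n\ge 2$, the worst case over all such $P$ lies between constant multiples of $(\nu/\log\nu)^{1/3}$ and $\nu$. The last lower bound comes from polynomials whose first $K$ powers have arbitrarily prescribed Hermite ranks.
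\end{abstract}

\section*{}
Consider a stationary Gaussian sequence $\{Z_i\}$ with standard normal marginals and $\Cov[Z_0,Z_i]=i^{2H-2}L(i)$, where $1/2<H<1$ and $L$ is slowly varying. We write $Z$ for a standard normal variable, $\phi$ for its density, $H_j$ for the Hermite polynomials, and $\|f\|_q=(\E|f(Z)|^q)^{1/q}$. The \emph{Hermite rank} of a non-constant real polynomial $P$ is the least $r\ge1$ with $\E H_r(Z)P(Z)\ne0$. The covariance of $\{P(Z_i)\}$ is asymptotic to a positive multiple of $(i^{2H-2}L(i))^r$. Assume throughout that $1/(2-2H)$ is not an integer, and set
\[
m_H=\lceil 1/(2-2H)\rceil .
\]
Then $\{P(Z_i)\}$ is long-range dependent (LRD: covariances not summable) if $r<m_H$, and short-range dependent (SRD) otherwise. Note that $m_H=2$ if $H<3/4$ and $m_H\ge3$ if $H>3/4$.

\citet{BT} proved that an SRD process $\{P(Z_i)\}$ is not strong mixing if $\{Q(P(Z_i))\}$ is LRD for some polynomial $Q$. For $P=H_m$, they found that $Q(x)=x^3$ works when $m\ge3$ is odd, and that $Q(x)=x^2$ works when $m\ge4$ is even and $H>3/4$. We ask how far this extends to other $P$. Let $d_H(P)$ be the least degree of such a $Q$. Since the Hermite coefficients of $Q(P(x))$ are linear in $Q$,
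\[
d_H(P)=\min\{k\ge1:\ \E H_j(Z)P(Z)^k\neq0\ \text{ for some } 1\le j<m_H\}.
\]

The existence of $Q$ has been studied for single-index models, where the Hermite rank is called the information exponent. \citet{CM} lowered the rank of a polynomial to at most $2$ by thresholding, and \citet{DPLB} studied the least rank over all transformations. The closest result is that of \citet{LOSW}. They showed that some power $P^k$ has rank at most $2$, with $k$ bounded by a non-explicit constant depending on the degree of $P$, and that some power has rank $1$ if $P$ is not even. We know of no earlier estimate of how $k$ grows with the degree, from above or from below.

We first treat odd polynomials, where the order of growth can be found exactly. The case $H>3/4$ follows, in Corollary \ref{Cor:large}, and we end with general non-even polynomials. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

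\begin{Thm}\label{Thm:odd}
Let $n\ge3$ be odd.
\begin{enumerate}[(a)]
\item There is a non-zero odd polynomial $P$ of degree at most $n$ such that $\E ZP(Z)^k=0$ for all $k<n$.
\item For every non-zero odd polynomial $P$ of degree at most $n$, there is $k\le Cn$ such that $\E ZP(Z)^k\ne0$.
\end{enumerate}
Hence, if $1/2<H<3/4$,
\[
n\le\max\{d_H(P):\ P\neq 0\text{ odd},\ \deg P\le n\}\le Cn .
\]
\end{Thm}

\begin{Rem}
Let $H<3/4$ and take $P$ as in (a). Every process $\{Q(P(Z_i))\}$ with $1\le\deg Q<n$ is SRD, and so obeys the central limit theorem of \citet{BM}. Yet $\{P(Z_i)\}$ is not strong mixing, by (b) and \cite{BT}. For $n=3$ one recovers $P=H_3$.
\end{Rem}

\begin{proof}
For (a) we use the Borsuk--Ulam theorem, as \citet{HR} did for a different moment problem. The odd polynomials of degree at most $n$ form a space of dimension $(n+1)/2$. The map
\[
P\mapsto\big(\E ZP(Z)^k\big)_{k=1,3,\ldots,n-2}\in\mathbb{R}^{(n-1)/2}
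\]
is continuous and odd, so it has a zero on the unit sphere. For even $k$ the expectation vanishes by symmetry.

For (b) we look for an odd $k$ such that most of the mass of $x|P(x)|^k\phi(x)$, $x>0$, lies in one interval on which $P$ has no zero. We use the Markov--Bernstein inequality of \citet{LL}: if $R$ is a polynomial of degree at most $n$, then
\begin{equation}\label{eq:LL}
\sup_{x\in\mathbb{R}}|R'(x)|e^{-|x|^{3/2}}\le Cn^{1/3}\sup_{x\in\mathbb{R}}|R(x)|e^{-|x|^{3/2}}.
\end{equation}
The proof involves a large absolute constant $T\ge 1$ and a small one $\omega\le1/4$, chosen in this order. The constants $c$, $c_0$ and $C$ in the steps below do not depend on them. Write $P(x)=xR(x)$, with $R$ even, and put
\[
b=n/\omega,\qquad \psi(x)=n|x/b|^{3/2},\qquad g=Re^{-\psi}.
\]
Scale $P$ so that $\max|g|=1$, and take $\omega$ so small that $b\ge T+9$. Then
\begin{equation}\label{eq:g}
|g'|\le C\omega\ \text{ on }[0,7b],\qquad |g|\le1/2\ \text{ on }[3b,\infty).
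\end{equation}
The first bound follows from (\ref{eq:LL}), rescaled, and from $\psi'\le4\omega$ on $[0,7b]$. For the second, $|R|\le e^n$ on $[-b,b]$, so Chebyshev's extremal inequality gives $|R(sb)|\le e^n(2s)^n$ for $s\ge1$. Moreover $1+\log(2s)-s^{3/2}\le-2$ for $s\ge3$.

\smallskip
\emph{Step 1: the weights.} Let $k$ be odd and $V_k(x)=(k+1)\log x+k\psi(x)-x^2/2$. Then $\E ZP(Z)^k$ is a positive multiple of $\int_0^\infty g^ke^{V_k}dx$. The equation $V_k'(x)=0$ reads $\kappa(x)=k$, where
\[
\kappa(x)=\frac{x^2-1}{1+\frac32\psi(x)},\qquad
\kappa'(x)\ge\frac{x}{2+3\psi(x)}\quad(x\ge1).
\]
It has a single positive solution $a_k$, which increases with $k$ and satisfies $a_k^2\ge k+1$. On $[1,7b]$ we have $3\psi(x)\le8\omega x$, and so $\kappa'\ge1/4$. Therefore $a_1\le5$, and every closed interval of length $8$ in $[1,7b]$ contains some $a_k$ with $k$ odd.

Put $\rho_k=\exp(V_k-V_k(a_k))$. With $s=x/a_k$ and $p=(k+1)/a_k^2\in(0,1]$,
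\[
\log\rho_k(x)=a_k^2\Big[p\log s+(1-p)\tfrac23(s^{3/2}-1)-\tfrac12(s^2-1)\Big].
\]
We have $1-1/s\le\log s\le\frac23(s^{3/2}-1)$ and
\[
\tfrac23(s^{3/2}-1)-\tfrac12(s^2-1)=-\tfrac16(s-1)^2-\tfrac13s(1-\sqrt s)^2 .
\]
It follows that
\begin{equation}\label{eq:rho}
e^{-(1/2+a_k/x)(x-a_k)^2}\le\rho_k(x)\le e^{-(x-a_k)^2/6},\qquad \int_0^\infty\rho_k\,dx\le5 .
\end{equation}
Also, $\rho_k/\rho_l$ is a constant multiple of $(xe^{\psi(x)})^{k-l}$, and $\rho_l(a_l)=1$. Hence
\begin{equation}\label{eq:ratio}
\rho_k(x)\le e^{-(a_l-a_k)^2/6}\rho_l(x)\qquad\text{if } a_k<a_l\le x\ \text{ or }\ 0<x\le a_l<a_k .
\end{equation}

\smallskip
\emph{Step 2: the choice of $k$.} Let $M_k=\int_0^\infty|g|^k\rho_k\,dx$. By (\ref{eq:g}), $|g(x^*)|=1$ for some $x^*\in[0,3b]$. If $x^*\ge9$, pick an odd $k$ with $a_k\in[x^*-8,x^*]$; otherwise pick $k=1$. On $[x^*+1/(2k),x^*+1/k]$ we have $\rho_k\ge c$ by (\ref{eq:rho}). We also have $|g|^k\ge(1-1/(2k))^k\ge1/2$ there, if $\omega$ is small. So $kM_k\ge c_0$ for this $k$, where $c_0\in(0,1)$ is absolute.

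On the other hand, if $a_k\ge6b$, then (\ref{eq:g}) and (\ref{eq:rho}) give
\[
M_k\le5e^{-a_k^2/24}+5\cdot2^{-k}\le10e^{-k/24}.
\]
Since $n/\omega^2\le\kappa(6b)\le2n/\omega^2$, we get $kM_k<c_0$ for all such $k$ when $\omega$ is small. Thus $kM_k$ attains its maximum over odd $k$. From now on $k$ is a maximizer and $a=a_k$. We have shown that
\[
M_k\ge c_0/k,\qquad a<6b,\qquad k\le2n/\omega^2 .
\]

\smallskip
\emph{Step 3: concentration.} Take an odd $l$ with $u=a_l-a\in[T,T+8]$. Then $l>k$, so $M_l\le M_k$. By (\ref{eq:ratio}) and H\"older's inequality,
\[
\int_{a_l}^\infty|g|^k\rho_k\,dx\le5e^{-u^2/6}M_l^{k/l}\le5e^{-u^2/6}(k/c_0)^{1-k/l}M_k .
\]
The formula for $\kappa$ gives $1-k/l\le(a_l^2-a^2)/(a_l^2-1)\le4u/a$. Moreover $\log(k/c_0)\le Ca$, because $k\le a^2$. The right-hand side is therefore at most $5e^{-u^2/6+Cu}M_k$.

If $a\ge T+9$, take next an odd $l$ with $u=a-a_l\in[T,T+8]$. Now $|g|^k\le|g|^l$ and $k/l\le(a^2-1)/(a_l^2-1)\le2(1+u)^2$. Hence
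\[
\int_0^{a_l}|g|^k\rho_k\,dx\le e^{-u^2/6}M_l\le e^{-u^2/6}\frac kl M_k\le2(1+u)^2e^{-u^2/6}M_k .
\]
Fix $T$ so large that both bounds are at most $M_k/8$. Whatever the value of $a$, the interval $W=\{x\ge 0:|x-a|\le T+9\}\subset[0,7b]$ then satisfies
\[
\int_W|g|^k\rho_k\,dx\ge\tfrac34M_k .
\]

\smallskip
\emph{Step 4: the sign.} The last bound and (\ref{eq:rho}) give $\max_W|g|^k\ge c_0/(7k)$, so $\max_W|g|\ge c_0/14$. By (\ref{eq:g}), $g$ varies by at most $C\omega(2T+18)$ on $W$, which is less than $c_0/14$ for small $\omega$. So $g$ has constant sign on $W$, and $|\int_0^\infty g^k\rho_k\,dx|\ge M_k/2>0$.
\end{proof}

When $H>3/4$, it is enough to bring the rank below $m_H\ge3$. This is possible for every non-constant $P$, and the degree needed is controlled by the ratio $n/m_H$.

\begin{Thm}\label{Thm:upper}
Let $m\ge3$ and let $P$ be a polynomial of degree $n\ge1$. For every even integer $q>Cn/m$, there is $y\in\mathbb{R}$ such that $(P-y)^q$ has Hermite rank less than $m$.
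\end{Thm}

\begin{proof}
We use the inequality of \citet{Freud}, in the form given in \cite[Theorem 1 and (2)]{EI}: for $1\le q<\infty$ and $\deg R\le n$,
\begin{equation}\label{eq:Freud}
\|R'\|_q\le C_0\sqrt{n/q}\,\|R\|_q,
\end{equation}
where $C_0$ is an absolute constant.

Call a probability density $f$ \emph{admissible} if it has the same moments as $\phi$ up to order $m-1$. Put $\delta=13/\sqrt m$. We claim that there are points $\xi_j$, intervals $I_j$ and weights $\lambda_j>0$ with the following properties:
\begin{enumerate}[(i)]
\item $\xi_j\in I_j\subset[\xi_j-\delta,\xi_j+\delta]\cap[-3,3]$, and no point lies in more than two of the $I_j$;
\item $\sum_j\lambda_j\ge3/4$, and $\int_{I_j}f\,dx\ge\lambda_j$ for every admissible $f$.
\end{enumerate}
If $m<40$, take the single point $0$, the interval $[-2,2]$ and the weight $3/4$, and apply Chebyshev's inequality.

If $m\ge40$, let $r=\lfloor m/2\rfloor$, let $\xi_1<\cdots<\xi_r$ be the zeros of $H_r$, and let $\lambda_j$ be the weights of Gauss quadrature for $\phi$. Keep only the $j$ with $|\xi_j|\le2$. Their total weight is at least $3/4$, since $\sum\lambda_j=\sum\lambda_j\xi_j^2=1$ over all $j$. The function $w=e^{-x^2/4}H_r$ solves $w''+(r+1/2-x^2/4)w=0$. By Sturm comparison, it vanishes in every open subinterval of $[-3,3]$ of length $\pi\sqrt{2/r}$, and this length is less than $\min(1,\delta)$. So the intervals $I_j=(\xi_{j-1},\xi_{j+1})$ are well defined and satisfy (i). An admissible $f$ has the same $r$-point Gauss quadrature as $\phi$. The Chebyshev--Markov--Stieltjes inequalities \cite[Theorem 3.41.1]{Szego} state that
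\[
\int_{-\infty}^{\xi_j}f\,dx\le\lambda_1+\cdots+\lambda_j\le\int_{-\infty}^{\xi_{j+1}}f\,dx,
\]
which gives (ii).

Now let $q\ge2$ be even, and suppose that $(P-y)^q$ has rank at least $m$ for every $y$. Then each density $(P-y)^q\phi/\|P-y\|_q^q$ is admissible. Take $y=P(\xi_j)$. By (\ref{eq:Freud}), (ii) and H\"older's inequality on each side of $\xi_j$,
\[
\lambda_j\big(C_0\sqrt{n/q}\big)^{-q}\|P'\|_q^q
\le\int_{I_j}|P-P(\xi_j)|^q\phi\,dx
\le e^{9/2}\delta^q\int_{I_j}|P'|^q\phi\,dx .
\]
Summing over $j$ and dividing by $\|P'\|_q^q>0$, we get $\frac34\le2e^{9/2}(C_0\delta\sqrt{n/q})^q$. Hence $q\le Cn/m$.
\end{proof}

The Borsuk--Ulam argument gives no lower bound here, because $\E H_2(Z)P(Z)^2$ is an even function of $P$. We use a different construction, which shows that the ranks of the first few powers of $P$ obey no constraint at all.

\begin{Thm}\label{Thm:ranks}
Let $K,m\ge1$ and $r_1,\ldots,r_K\in\{1,\ldots,m\}$. There is a polynomial $P$ of degree at most $CK^3m\log(2K)$ such that $P^k$ has Hermite rank $r_k$ for $k=1,\ldots,K$.
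\end{Thm}

\begin{proof}
All powers of a fast cosine are nearly orthogonal to $H_1,\ldots,H_m$. We perturb such a cosine and remove the errors with Brouwer's fixed point theorem. Let $h_j=H_j/\sqrt{j!}$, and put
\[
B=(2K)^m,\qquad\varepsilon=B^{-13},\qquad\omega=\sqrt{116\log B},\qquad N=\lceil16e^4K^3\omega^2\rceil .
\]
Note that $B\ge2$ and $Km\le B$. By hypercontractivity \cite[Theorem 5.10]{Janson}, $\|h_j\|_{4K}\le(4K)^{m/2}\le B$ for $j\le m$.

We need two estimates. First, $\E f(Z)e^{\ii\xi Z}=e^{-\xi^2/2}\E f(Z+\ii\xi)$ for polynomials $f$, and
\[
\E|h_j(Z+\ii\xi)|^2=\sum_{s=0}^j\binom js\frac{\xi^{2s}}{s!}\le5^je^{\xi^2/4}.
\]
By the Cauchy--Schwarz inequality, for $0\le j,j'\le m$ and $|\xi|\ge\omega$,
\begin{equation}\label{eq:osc}
|\E h_j(Z)h_{j'}(Z)\cos(\xi Z)|\le5^me^{-\omega^2/4}\le\varepsilon^2 .
\end{equation}
Second, let $S_\xi$ be the Taylor polynomial of order $N-1$ of $\cos(\xi x)$ at $0$. Since $\|x\|_p\le\sqrt p$, for $|\xi|\le2K\omega$ we have
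\begin{equation}\label{eq:Taylor}
\|\cos(\xi x)-S_\xi\|_{4K}\le\frac{|\xi|^N(4KN)^{N/2}}{N!}\le e^{-N}\le\varepsilon^2 .
\end{equation}

For an array $a=(a_{kj})$, $1\le k\le K$, $1\le j\le m$, with $|a|_\infty\le\varepsilon$, define
\[
P_a=S_\omega+\sum_{k,j}\frac{a_{kj}}k\,h_j\,\big(S_{(k-1)\omega}-S_{(k+1)\omega}\big),\qquad
u_a=\sum_{k,j}\frac{2a_{kj}}k\,h_j(x)\sin(\omega x)\sin(k\omega x).
\]
The degree of $P_a$ is at most $N+m\le CK^3m\log(2K)$. Put $v=P_a-\cos(\omega x)$. By (\ref{eq:Taylor}) and H\"older's inequality,
\[
\|v-u_a\|_{2K}\le2\varepsilon^2,\qquad\|u_a\|_{2K}\le2B^2\varepsilon,\qquad\|v\|_{2K}\le3B^2\varepsilon .
\]

Let $T_k$ be the Chebyshev polynomials and $\Phi_{kj}(a)=\E h_j(Z)T_k(P_a(Z))$. By Markov's inequality, $|T_k^{(s)}|\le k^{2s}$ on $[-1,1]$. Expanding $T_k$ about $\cos(\omega x)$ gives
\[
\big\|T_k(P_a)-\cos(k\omega x)-T_k'(\cos\omega x)u_a\big\|_2
\le2K^2\varepsilon^2+\sum_{s=2}^K\frac{(3K^2B^2\varepsilon)^s}{s!}\le(2B^2+9B^8)\varepsilon^2 .
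\]
Since $T_k'(\cos\theta)\sin\theta=k\sin k\theta$,
\[
T_k'(\cos\omega x)u_a=\sum_{k',j'}\frac k{k'}\,a_{k'j'}h_{j'}(x)\big[\cos((k-k')\omega x)-\cos((k+k')\omega x)\big].
\]
Multiply by $h_j$ and integrate against $\phi$. The terms of frequency zero give $a_{kj}$. By (\ref{eq:osc}), the other terms give at most $2B^2\varepsilon^3$ in absolute value, and $|\E h_j(Z)\cos(k\omega Z)|\le\varepsilon^2$. Altogether,
\[
|\Phi(a)-a|_\infty\le10B^8\varepsilon^2\le\varepsilon/2 .
\]
If $|z|_\infty\le\varepsilon/2$, the continuous map $a\mapsto a-\Phi(a)+z$ therefore sends the cube $|a|_\infty\le\varepsilon$ into itself. At a fixed point, $\Phi(a)=z$. So the range of $\Phi$ contains a neighborhood of $0$.

Modulo constants, $T_1,\ldots,T_K$ and $y,\ldots,y^K$ are bases of the same space. Hence the arrays $(\E h_j(Z)P_a(Z)^k)_{k,j}$ also cover a neighborhood of $0$. Choose $a$ so that this array equals $\eta\mathbf{1}\{j=r_k\}$ for some small $\eta>0$.
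\end{proof}

\begin{Cor}\label{Cor:large}
If $3/4<H<1$ and $\nu=(1-H)n\ge2$, then
\[
c\Big(\frac{\nu}{\log\nu}\Big)^{1/3}\le\max\{d_H(P):\ 1\le\deg P\le n\}\le C\nu .
\]
\end{Cor}

\begin{proof}
We have $\nu\le n/m_H\le2\nu$, so the upper bound follows from Theorem \ref{Thm:upper}. For the lower bound, let $K=\lfloor c(\nu/\log\nu)^{1/3}\rfloor$. There is nothing to prove if $K=0$. Otherwise apply Theorem \ref{Thm:ranks} with $m=r_1=\cdots=r_K=m_H$. For small $c$, the resulting $P$ has degree at most $n$, and $d_H(P)\ge K+1$.
\end{proof}

It remains to consider $H<3/4$ and $P$ not odd. If $P$ is even, then so is $Q(P(x))$, and $d_H(P)=\infty$, as noted in \cite{BT} for $P(x)=x^2$. For all other $P$ there is a quadratic bound. The idea of bounding the first non-zero moment through a linear differential equation for the generating function is taken from \citet{BB}, who treated the moments $\int_a^bP^kq\,dx$ on a segment.

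\begin{Pro}\label{Pro:general}
If $P$ has degree $n$ and is not even, then $\E ZP(Z)^k\neq0$ for some $k\le(n-1)^2/2+1$.
\end{Pro}

\begin{proof}
If $n\le2$, take $k=1$. Let $n\ge3$, and assume that $P$ is monic. Write $\tau=1/t$, and for $B\in\mathbb{C}[\tau,x]$ put $DB=P'B+\tau(\partial_xB-xB)$. Then
\begin{equation}\label{eq:D}
(DB)\,e^{tP-x^2/2}=\tau\,\partial_x\big(Be^{tP-x^2/2}\big).
\end{equation}
Give $x$ weight $1$ and $\tau$ weight $n-2$. The polynomial $Dx^l$ has weight $l+n-1$, and its leading term in $x$ is $nx^{l+n-1}$. By division, for $0\le i\le n-2$,
\begin{equation}\label{eq:reduce}
xP^i=\sum_{j=0}^{n-2}\mu_{ij}(\tau)x^j+DB_i,\qquad(n-2)\deg\mu_{ij}\le ni+1-j,
\end{equation}
with polynomials $\mu_{ij}$ and $B_i$. Let $\Delta=\det(\mu_{ij})$.

We first show that $\Delta\not\equiv0$. If not, then $\sum_i b_i(\tau)xP^i=DB$ for some $B$ and some polynomials $b_0,\ldots,b_{n-2}$, not all zero. Let $x_l(y)\sim e^{2\pi\ii l/n}y^{1/n}$, $1\le l\le n$, be the branches of $P^{-1}$ on $[y_0,\infty)$, with $y_0$ large. Let $\Gamma_l$ be the segment from $0$ to $x_l(y_0)$, followed by the curve $x_l(y)$, $y\ge y_0$. Put
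\[
f_l(t)=\int_{\Gamma_l}xe^{tP-x^2/2}dx,\qquad\operatorname{Re}t<0 .
\]
By (\ref{eq:D}), the $n-1$ functions $f_l-f_n$, $l<n$, solve the equation $\sum_ib_i(1/t)f^{(i)}=0$, whose order is at most $n-2$. So $\sum_lc_lf_l\equiv0$ for some constants $c_l$, not all zero.

Put $G(y)=\sum_lc_le^{-x_l(y)^2/2}$. The last relation says that $\int_{y_0}^\infty e^{ty}G'(y)\,dy$ equals a sum of integrals over the segments, which is an entire function of $t$ of exponential type. By the Paley--Wiener theorem, applied to $e^{-y}G'(y)\mathbf{1}\{y\ge y_0\}$, the function $G$ is eventually constant. Now exponentials of algebraic functions are linearly independent if no two exponents differ by a constant. (Differentiate a shortest relation with algebraic coefficients, and recall that the exponential of a non-constant algebraic function is not algebraic.) Hence $x_l^2-x_{l'}^2$ equals a constant $\beta$ for some $l\ne l'$, and necessarily $x_{l'}\sim-x_l$. It follows that $P(w(x))=P(x)$ near infinity, where $w(x)=-x\sqrt{1-\beta/x^2}$ is an odd Laurent series. The odd part of $P$ satisfies the same identity, and comparing leading terms shows that it is zero. This contradicts the assumption on $P$.

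Next consider the formal series $\Lambda(f)=\sum_{k\ge0}t^k\,\E f(Z)P(Z)^k/k!$, extended linearly over $\mathbb{C}[\tau]$, and let $F=\Lambda(x)$. Gaussian integration by parts gives $\Lambda(DB)=0$. So (\ref{eq:reduce}) yields $F^{(i)}=\sum_j\mu_{ij}(1/t)\Lambda(x^j)$, and by Cramer's rule
\[
\Delta(1/t)\Lambda(1)=\sum_{i=0}^{n-2}(-1)^i\Delta_i(1/t)F^{(i)},
\]
where $\Delta_i$ is the minor without row $i$ and column $0$. By (\ref{eq:reduce}),
\[
\deg\Delta_i\le\frac1{n-2}\Big[\sum_{i'\ne i}(ni'+1)-\sum_{j=1}^{n-2}j\Big]\le\frac{(n-1)^2}2+1-i .
\]
If $F=O(t^k)$, the right-hand side of Cramer's identity has order at least $k-(n-1)^2/2-1$ at $t=0$. The left-hand side has order at most $0$, since $\Lambda(1)=1+O(t)$ and $\Delta\not\equiv0$. So $F$ has a non-zero coefficient of index at most $(n-1)^2/2+1$.
\end{proof}

\begin{Rem}
Are these bounds sharp? Theorem \ref{Thm:odd} is sharp up to its constant. Corollary \ref{Cor:large} shows that, for $H>3/4$, transformations of bounded degree suffice for all $P$ exactly when $(1-H)n$ stays bounded, but we have not determined the true exponent between $1/3$ and $1$. For $H<3/4$ and $n\ge3$, Theorem \ref{Thm:odd} and Proposition \ref{Pro:general} place the worst case over all non-even $P$ of degree at most $n$ between $n-1$ and $(n-1)^2/2+1$. We do not know whether it is linear in $n$.
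\end{Rem}

\begin{thebibliography}{12}

\bibitem[Bai and Taqqu(2016)]{BT}
S.~Bai and M.~S. Taqqu.
\newblock Short-range dependent processes subordinated to the Gaussian may not be strong mixing.
\newblock \emph{Statistics \& Probability Letters}, 110:198--200, 2016.

\bibitem[Batenkov and Binyamini(2015)]{BB}
D.~Batenkov and G.~Binyamini.
\newblock Uniform upper bounds for the cyclicity of the zero solution of the Abel differential equation.
\newblock arXiv:1504.02208, 2015.

\bibitem[Breuer and Major(1983)]{BM}
P.~Breuer and P.~Major.
\newblock Central limit theorems for non-linear functionals of Gaussian fields.
\newblock \emph{Journal of Multivariate Analysis}, 13(3):425--441, 1983.

\bibitem[Chen and Meka(2020)]{CM}
S.~Chen and R.~Meka.
\newblock Learning polynomials in few relevant dimensions.
\newblock In \emph{Conference on Learning Theory}, 2020.

\bibitem[Damian et~al.(2024)]{DPLB}
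A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna.
\newblock Computational-statistical gaps in Gaussian single-index models.
\newblock In \emph{Conference on Learning Theory}, 2024.

\bibitem[Eskenazis and Ivanisvili(2020)]{EI}
A.~Eskenazis and P.~Ivanisvili.
\newblock Dimension independent Bernstein--Markov inequalities in Gauss space.
\newblock \emph{Journal of Approximation Theory}, 253, 2020. arXiv:1808.01273.

\bibitem[Freud(1971)]{Freud}
G.~Freud.
\newblock A certain inequality of Markov type.
\newblock \emph{Doklady Akademii Nauk SSSR}, 197:790--793, 1971.

\bibitem[Hobby and Rice(1965)]{HR}
C.~R. Hobby and J.~R. Rice.
\newblock A moment problem in $L_1$ approximation.
\newblock \emph{Proceedings of the American Mathematical Society}, 16:665--670, 1965.

\bibitem[Janson(1997)]{Janson}
S.~Janson.
\newblock \emph{Gaussian Hilbert Spaces}.
\newblock Cambridge University Press, 1997.

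\bibitem[Lee et~al.(2024)]{LOSW}
J.~D. Lee, K.~Oko, T.~Suzuki, and D.~Wu.
\newblock Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit.
\newblock arXiv:2406.01581, 2024.

\bibitem[Levin and Lubinsky(1987)]{LL}
A.~L. Levin and D.~S. Lubinsky.
\newblock Canonical products and the weights $\exp(-|x|^\alpha)$, $\alpha>1$, with applications.
\newblock \emph{Journal of Approximation Theory}, 49:149--169, 1987.

\bibitem[Szeg\H{o}(1975)]{Szego}
G.~Szeg\H{o}.
\newblock \emph{Orthogonal Polynomials}, fourth edition.
\newblock American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
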